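# A short convergence proof for the partitioning procedure for polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kleniati, Parpas and Rustem extended generalized Benders decomposition to polynomial optimization by using polynomial multipliers. Their main theorem says that the procedure reaches any tolerance ε > 0, provided that the variables range over compact sets, every subproblem is feasible and has optimal multipliers, and the sets of optimal multipliers are locally uniformly bounded. We prove this with one chain of inequalities and one convergent subsequence, by paring down a classical cutting-plane argument. The proof needs a local bound only on the multipliers that the procedure actually uses, and no bound on their degrees. Examples show that this requirement is strictly weaker than the original one and cannot be omitted.

**Keywords** Polynomial optimization · Benders decomposition · Polynomial multipliers · Finite ε-convergence

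## 1 Introduction

Decomposition methods replace one optimization problem by a sequence of smaller ones. Consider the polynomial optimization problem (POP)

$$
\begin{aligned}
p^*=\min_{x\in X,\;y\in Y}\ & p(x,y)\\
\text{s.t. }\ & g_i(x,y)\ge 0,\quad i=1,\dots,m,\\
& h_l(x,y)=0,\quad l=1,\dots,r,
\end{aligned}\tag{1}
$$

where $p,g_i,h_l$ are real polynomials, and $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ are nonempty and compact. We assume that (1) is feasible.

The partitioning procedure of Kleniati, Parpas and Rustem [7] alternates between a *subproblem* in $x$, which gives an upper bound on $p^*$, and a *relaxed master problem* in $y$, which gives a lower bound. It follows Geoffrion's generalized Benders decomposition [4], but its multipliers are polynomials, obtained from the Positivstellensätze of Putinar [12] and Stengle [14].

The main result of [7] is the ε-convergence theorem, Theorem 8. Its proof, modelled on [4], passes to limits of the trial points, the lower bounds and the multipliers. It then uses two results of Meyer [11] and one of Lasserre [9] to show that the limiting multiplier is optimal and that the value function is upper semicontinuous.

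Other arguments are known for related methods. Hogan [5] derived the convergence of Geoffrion's method from the theory of Eaves and Zangwill [2]. Wolsey [15] and Flippo and Rinnooy Kan [3] treated functional multipliers. Recent analyses work with uniformly Lipschitz cuts [1, 10, 16, 17].

The shortest argument we know, and the closest to ours, is Lan's analysis of Kelley's method [8, Proposition 1], whose construction he attributes to Ruszczyński. It compares the best upper bound with a Lipschitz lower model and concludes that the trial points stay apart. Carrying it over to (1) takes several preparatory steps:

- turn the local multiplier bounds into a global one;
- obtain a common Lipschitz constant for the Lagrangians;
- pass that constant through the minimum over $x$ and the maximum over the cuts.

**Contribution** We prove Theorem 8 of [7] without these steps and without the limit arguments of [7]. A trial point satisfies an earlier cut because of a single witness $x\in X$. We insert that witness into the inequality expressing the optimality of the earlier multiplier, and only the continuity of $p,g_i,h_l$ is then needed (Theorem 2).

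Testing a later iterate against an earlier cut goes back to Kelley [6], and the best upper bound is used as in [8]. Our proof shortens that line of argument and introduces no new principle. It also needs only a weaker boundedness assumption than [7]. This matters because the original assumption forces the constraints to have no effect on the subproblem values (Proposition 1).

Section 2 defines the multipliers. Section 3 states the procedure and proves its convergence. Section 4 contains three examples, and Sect. 5 concludes.

**Notation** We write $\Sigma^2$ for the sums of squares in $\mathbb R[x]$. For a vector $\lambda$ of polynomials in $x$, put $\|\lambda\|=\max_{x\in X}|\lambda(x)|_1$. "Bounded" refers to this quantity. No norm is named in [7], whose Corollary 1 estimates values of the multipliers. A bound on degrees and coefficients implies a bound in our sense, and Remark 2 covers a bound on coefficients alone.

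## 2 Polynomial multipliers: relevant theory

For fixed $y$, the feasible set and the value of the subproblem are

$$
\mathcal K(y)=\{x\in X\mid g_i(x,y)\ge0,\ h_l(x,y)=0\ \text{ for all } i,l\},\qquad
v(y)=\min_{x\in\mathcal K(y)}p(x,y).
$$

Let $V=\{y\mid\mathcal K(y)\neq\emptyset\}$. Then $p^*=\min_{y\in Y\cap V}v(y)$.

A *multiplier* is a tuple $\lambda=(\sigma_0,\dots,\sigma_m,t_1,\dots,t_r)$ with $\sigma_i\in\Sigma^2$ and $t_l\in\mathbb R[x]$. With $G=(1,g_1,\dots,g_m,h_1,\dots,h_r)$, its Lagrangian is

$$
L_\lambda(x,y)=p(x,y)-\lambda(x)\cdot G(x,y).
$$

Since $\lambda(x)\cdot G(x,y)\ge0$ for $x\in\mathcal K(y)$, we have

$$
\min_{x\in X}L_\lambda(x,y)\le v(y)\qquad(y\in V).\tag{2}
$$

The multiplier is *optimal at $y$* if equality holds in (2). As in [7, (31)], $M(y)$ denotes the set of these multipliers.

An *infeasibility certificate at $\hat y$* is a polynomial

$$
S(x,y)=-\sum_{I\subseteq\{1,\dots,m\}}\sigma_I(x)\prod_{i\in I}g_i(x,y)-\sum_{l=1}^r t_l(x)h_l(x,y),
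$$

with $\sigma_I\in\Sigma^2$ and $t_l\in\mathbb R[x]$, such that $S(x,\hat y)=1$ for all $x\in X$. Evaluating at a point of $\mathcal K(y)$ gives

$$
\min_{x\in X}S(x,y)\le0\qquad(y\in V).\tag{3}
$$

The Positivstellensätze serve to produce multipliers and certificates. None of our proofs uses them.

## 3 The partitioning procedure

### 3.1 The master problem

A relaxed master problem minimizes $z$ over $(y,z)\in Y\times\mathbb R$, subject to finitely many constraints, or *cuts*, of the forms

$$
z\ge\min_{x\in X}L_\lambda(x,y)\quad\text{(optimality)},\qquad
0\ge\min_{x\in X}S(x,y)\quad\text{(feasibility)}.
$$

By (2) and (3), every pair $(y,v(y))$ with $y\in Y\cap V$ satisfies all cuts. The problem is therefore feasible and its value is at most $p^*$. Once an optimality cut is present, the minimum is attained, because the right-hand sides are continuous and $Y$ is compact.

### 3.2 Algorithm

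The following is Algorithm 1 of [7] in our notation.

**Algorithm 1**

**Step 1** Choose $y^1\in Y\cap V$ and $\varepsilon>0$. Put $k=1$.

**Step 2** Solve the subproblem at $y^1$, obtaining a minimizer $x^1$ and a multiplier $\lambda^1\in M(y^1)$. Add the optimality cut of $\lambda^1$ and put $\mathrm{UB}=v(y^1)$.

**Step 3** Increase $k$ by one, and let $(y^k,z^k)$ solve the relaxed master problem with all cuts added so far. If $z^k\ge \mathrm{UB}-\varepsilon$, stop.

**Step 4** Solve the subproblem at $y^k$.

- **Step 4.1** If $y^k\in V$, obtain a minimizer $x^k$ and a multiplier $\lambda^k\in M(y^k)$. If $z^k\ge v(y^k)-\varepsilon$, stop. Otherwise add the optimality cut of $\lambda^k$, replace UB by $\min\{\mathrm{UB},v(y^k)\}$, and return to Step 3.
- **Step 4.2** If $y^k\notin V$, add the feasibility cut of a certificate at $y^k$ and return to Step 3.

The output is the best pair $(x^j,y^j)$ found. A *run* is any execution in which the required multipliers and certificates are supplied. If $Y\subseteq V$ and $M(y)\ne\emptyset$ on $Y$, every step can be carried out and Step 4.2 never occurs.

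### 3.3 Theoretical convergence

We first record the standard facts on cycling and optimality (cf. [7, Theorem 7] and [15]).

**Theorem 1** *No run solves two subproblems at the same point. If a run stops, its output is feasible for (1) and has objective value at most $p^*+\varepsilon$.*

*Proof* Suppose that $y^k=y^j$ with $j<k$. If $y^j\notin V$, the $j$th cut reads $0\ge1$, which is impossible. Otherwise that cut gives $z^k\ge v(y^j)\ge\mathrm{UB}$, and the run stops at Step 3.

When either stopping test is met, some computed feasible pair satisfies $p(x^j,y^j)=v(y^j)\le z^k+\varepsilon\le p^*+\varepsilon$. □

The uniform boundedness assumption of [7] is:

> **(A)** Every point of $Y$ has a neighborhood $U$ such that $\bigcup_{y\in U\cap Y}M(y)$ is bounded.

Since $\lambda^k\in M(y^k)$, it implies that every run has the following property:

> **(B)** Every point of $Y$ has a neighborhood $U$ such that $\{\lambda^k\mid y^k\in U\}$ is bounded.

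The last sentence of the next theorem is Theorem 8 of [7].

**Theorem 2 (Finite ε-convergence)** *Let $X$ and $Y\subseteq V$ be nonempty and compact, let $M(y)\neq\emptyset$ for all $y\in Y$, and let $\varepsilon>0$. Every run with property (B) stops after finitely many iterations with an ε-optimal solution of (1). In particular, under (A) every run does so.*

*Proof* By Theorem 1, it suffices to show that the run stops. Suppose that it does not, and let $j<k$. Since $(y^k,z^k)$ satisfies the $j$th cut, some $x\in X$ has $L_{\lambda^j}(x,y^k)\le z^k$. Then

$$
L_{\lambda^j}(x,y^k)+\varepsilon\ \le\ z^k+\varepsilon\ <\ v(y^j)\ \le\ L_{\lambda^j}(x,y^j).\tag{4}
$$

The middle inequality holds because $z^k$ failed the test in Step 3 when $\mathrm{UB}\le v(y^j)$. The last holds because $\lambda^j\in M(y^j)$. Written out, (4) gives

$$
\varepsilon<\big[p(x,y^j)-p(x,y^k)\big]-\lambda^j(x)\cdot\big[G(x,y^j)-G(x,y^k)\big].\tag{5}
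$$

Let $j<k$ run through consecutive indices of a convergent subsequence of the trial points in the compact set $Y$. Both brackets tend to zero, however $x$ varies, because $p$ and $G$ are uniformly continuous on $X\times Y$. The factor $\lambda^j(x)$ stays bounded, by (B) at the limit point. Hence $\varepsilon\le0$, a contradiction. □

This completes the proof of the main theorem. The rest of the paper draws consequences and examines the hypotheses. First, (5) gives an iteration bound of the same form as in [8].

**Corollary 1** *Let $Y\subseteq V$ lie in an axis-parallel cube of side $D>0$. Let $C>0$ be a common Lipschitz constant on $Y$, in the $\infty$-norm, for $p(x,\cdot)$ and the components of $G(x,\cdot)$, $x\in X$. A run with $\|\lambda^k\|\le B$ for all $k$ solves at most*

$$
\left\lceil \frac{C(1+B)D}{\varepsilon}\right\rceil^{n_2}
$$

*subproblems.*

*Proof* Inequality (5) holds whenever subproblems are solved at indices $j<k$. It gives $|y^j-y^k|_\infty>\varepsilon/(C(1+B))$. Divide the cube into the stated number of equal subcubes. Each contains at most one of these points. □

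**Remark 1** For $Y\subseteq V$ and runs with property (B), the proof of Theorem 2 also covers three variants.

1. *Inexact multipliers.* Suppose that $v(y^k)$ is known, but $\lambda^k$ satisfies only $\min_X L_{\lambda^k}(\cdot,y^k)\ge v(y^k)-\delta$ for a fixed $\delta<\varepsilon$. Then (5) holds with $\varepsilon-\delta$ on the left, and the conclusion is unchanged.
2. *Zero tolerance.* In an infinite run with $\varepsilon=0$, the gap $\mathrm{UB}-z^k$ is nonincreasing. The proof shows that it cannot stay above a positive number, so both bounds converge to $p^*$.
3. *The implemented cuts.* The implementation in [7, footnote 5] uses the cuts $z\ge L_{\lambda^j}(x^j,y)$. Taking $x=x^j$ in (4) proves that this variant also stops. We claim no optimality for it, since such cuts need not lie below $v$.

**Bounded polynomial multipliers** With polynomial multipliers, (A) is far more restrictive than (B). The factor $(1-cg_i)^{2N}$ in the next proof is borrowed from Schweighofer's proof of Putinar's theorem [13].

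**Proposition 1** *Let $y\in V$. If $M(y)$ is nonempty and bounded, then $r=0$ and $v(y)=\min_{x\in X}p(x,y)$.*

*Proof* Fix $y$ and omit it from the notation. Take $\lambda\in M$ and $c>0$ with $c|g_i|\le1$ on $X$ for all $i$. For an integer $N\ge1$, consider the substitutions

$$
t_l\mapsto t_l-Nh_l,\qquad \sigma_i\mapsto\sigma_i(1-cg_i)^{2N}\quad(i\ge1).\tag{6}
$$

They add $Nh_l^2$ and $\sigma_ig_i\,[1-(1-cg_i)^{2N}]$, respectively, to the Lagrangian. Both terms are nonnegative on $X$, so by (2) the new multipliers lie in $M$.

Letting $N\to\infty$ in the first substitution forces $h_l=0$ on $X$. But then $t_l$ is arbitrary, contrary to boundedness. Hence $r=0$. The second substitution forces $\sigma_i(x)=0$ at each $x\in X$ with $g_i(x)<0$. Thus $L_\lambda\le p$ on $X$, and $v=\min_XL_\lambda\le\min_Xp\le v$. □

**Remark 2** One could read (A) as bounding coefficients but not degrees. Theorem 2 covers this reading too, because a nonempty $M(y)$ with bounded coefficients equals $\{0\}$.

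To see this, take $\lambda\in M(y)$ and put $w=L_\lambda(\cdot,y)-v(y)$. Choose $a,R>0$ with $aw\le1$ and $|x_1|\le R$ on $X$. Let $T_N$ be the Chebyshev polynomial of odd degree $N$. Adding $aT_N(x_1/R)^2w^2$ to $\sigma_0$ preserves optimality, since this term is at most $w$ on $X$. Unless $w=0$, its lowest homogeneous part is $N^2$ times a fixed nonzero form. So $w$ is the zero polynomial for every member of $M(y)$.

Deleting $\sigma_0$ or applying (6) preserves optimality, and hence cannot change $L_\lambda(\cdot,y)$. It follows that $\sigma_0$, $h_l$ and $\sigma_ig_i$ are zero polynomials in $x$. A constraint that is the zero polynomial would admit an arbitrary multiplier. Therefore $r=0$ and $\lambda=0$.

## 4 Worked examples

**Example 1 (Strict feasibility does not imply (A))** Take $X=Y=[-1,1]$, $p=x$, and the single constraint $g_1=x\ge0$. Then $v=0$, and $x=1$ is strictly feasible. Each multiplier $(\sigma_0,\sigma_1)=(0,(1-x)^{2N})$ is optimal and has norm $4^N$.

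Thus Corollary 1 of [7], which deduces boundedness from strict feasibility, fails for $M(y)$ as defined there, without a degree bound. A run that always selects $(0,1)$ nevertheless has property (B).

**Example 2 (Nonconvex problems covered only by (B))** Take $X=[-2,2]$, $Y=[-1,1]$, any univariate polynomial $p=q(x)$, and the single constraint $h_1=x-y=0$. Then $v=q$ on $Y$. At a trial point $u$, choose

$$
\sigma_0=0,\qquad t_1(x)=\frac{q(x)-q(u)}{x-u}.
$$

We have $L_\lambda(x,u)=q(u)$, so $\lambda$ is optimal. The mean value theorem gives $\|\lambda\|\le\max_X|q'|$. Theorem 2 and Corollary 1 therefore apply, although (A) fails by Proposition 1.

**Example 3 (Boundedness cannot be omitted)** In Example 2 take $q=0$, and at $u=y^k$ choose instead

$$
\sigma_0=c_k(x-u)^2,\qquad t_1=-c_k(x-u),\qquad c_k>0.
$$

Then $L_\lambda(x,y)=c_k(x-u)(u-y)$ vanishes at $y=u$, so $\lambda$ is optimal. Setting $x=y$ gives

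$$
\min_{x\in X}L_\lambda(x,y)\le-c_k(y-y^k)^2.
$$

Put $I_0=Y$. At iteration $k$, choose a closed interval $I_k\subseteq I_{k-1}$ of positive length that avoids $y^k$. Then take $c_k$ so large that $c_k(y-y^k)^2\ge2\varepsilon$ on $I_k$.

Every pair $(y,-2\varepsilon)$ with $y\in I_k$ satisfies the first $k$ cuts, so $z^{k+1}\le-2\varepsilon$. Since $v=\mathrm{UB}=0$, neither stopping test is ever met. The termination clause of [7, Theorem 7] therefore needs an additional hypothesis, such as those of Theorem 2.

## 5 Conclusions

For compact domains and feasible subproblems with optimal multipliers, the ε-convergence of the partitioning procedure follows from (4) and the compactness of $Y$, as soon as the selected multipliers are locally bounded. The result counts iterations of the procedure and says nothing about the relaxation orders needed within each iteration. Examples 2 and 3 show that termination can depend on which optimal multiplier is selected, so an implementation should control the size of the multipliers it accepts.
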